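# ON THE DEMAND FOR REINSURANCE UNDER COOPERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiesel and Rüschendorf compared insurance takers who act alone with a coalition that reinsures its total loss, and concluded that the coalition bears less risk. We ask what cooperation does to the insurer. We assume independent integrable losses and premiums given by the expected value principle.

For takers with concave distortion risk measures and non-binding budgets, we bound the coalition's demand by a sum of concave envelopes of the individual demands. The bound rests on a new subadditivity inequality for the excess wealth transform. It shows that cooperation does not raise the premium, at any loading, for a class of losses containing the decreasing hazard rate, log-logistic and Fréchet laws. For i.i.d. losses in this class, the same holds for identical expected utility maximizers with non-increasing absolute risk aversion.

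If the insurer optimizes the loading of each contract, then for distortion takers with arbitrary marginals cooperation at most doubles its expected profit. The factor 2 is sharp, and it improves to 1 for proportional hazard and Gini distortions. After such repricing, cooperation can leave the takers worse off.

*Mathematics Subject Classification*: 91G05, 60E15.

*Key words and phrases*: optimal reinsurance, cooperation, excess wealth transform, monopoly pricing.

**1. Introduction.** The demand for insurance has been studied under expected utility since Arrow (1963); see also Deprez and Gerber (1985) and Jewitt (1989). For distortion risk measures we refer to Wang (1996) and Assa (2015). Insurers who set prices in anticipation of demand appear in Chan and Gerber (1985), Cheung et al. (2019) and, with several competing clients, Hu and Kong (2026). Work on pools, such as Blier-Wong and Lauzier (2026), studies how the members divide their gains.

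In the model of Kiesel and Rüschendorf (2013), a taker with loss $X\ge0$ and risk functional $\varrho$ solves

$$\min_{R=I(X),\ 0\le R\le X}\ \varrho(X-R+\pi(R)),\tag{1.1}$$

possibly under a budget for the premium $\pi(R)$. A coalition of $n$ takers solves the same problem with the total loss $\bar X=\sum_iX_i$, the sum of the budgets, and the infimal convolution $\widehat\varrho$ of its members' functionals. Their Theorem 4.3 says that the coalition's minimal risk is at most the sum of the individual ones.

This comparison leaves out the other party to the contract. Does the coalition also pay less premium? If the insurer may change its price, how much can it gain from facing a coalition? We study these questions for

$$\pi(R)=(1+\theta)\mathbf E[R],\qquad\theta>0.$$

Diversification alone does not answer them. Two independent takers who buy nothing separately may buy cover together (Remark 4.2(b)).

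Our answers come from one inequality. For an integrable random variable $X$ put

$$\Lambda(X):=\sup_{x:\,\mathbf P(X>x)>0}\mathbf P(X\le x)\,\mathbf E[X-x\mid X>x].$$

We prove that

$$\Lambda(X+Y)\le\Lambda(X)+\Lambda(Y)\qquad\text{for independent }X,Y.\tag{1.2}$$

For distortion takers with independent losses and non-binding budgets, this yields a bound on the coalition's demand. It also gives the sharp estimate

$$\Pi\le2(\Pi_1+\dots+\Pi_n).\tag{1.3}$$

Here $\Pi$ is the largest expected profit obtainable from the coalition, and $\Pi_i$ is the largest obtainable from taker $i$ alone.

The demand of a distortion taker is the excess wealth transform of its loss, introduced by Fernández-Ponce et al. (1998) and Shaked and Shanthikumar (1998). The closest results known to us are the following. Marshall and Proschan (1972) showed that the "new better than used in expectation" class is closed under convolution. That is a bound of the type (1.2) without the factor $\mathbf P(X\le x)$. Hu et al. (2006) showed that the excess wealth order is preserved under convolution for log-concave laws, and Kochar and Xu (2010) compared sums of exponential variables in this order. Inequality (1.2) needs no assumption on the shape of the distributions.

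Estimate (1.3) resembles the comparison of bundled and separate sales in Hart and Nisan (2017). There, bundling $n$ independent goods can raise revenue by a factor of order $\log n$. Here the factor does not depend on $n$.

Section 2 computes the demand. Section 3 proves (1.2) and the envelope bound. Section 4 treats a fixed loading, first for distortions and then for expected utility. Section 5 lets the insurer choose the loading. An auxiliary comparison is given in Appendix A.

**2. The demand of one insurance taker.** All random variables are integrable. We write

$$S_X(x)=\mathbf P(X>x),\qquad F_X=1-S_X,\qquad C_X(x)=\mathbf E(X-x)_+,$$

and $q_X(u)=\inf\{x\mid S_X(x)\le u\}$. The *excess wealth transform* is

$$W_X(u):=C_X(q_X(u))=\int_{\{S_X\le u\}}S_X(x)\,dx,\qquad0<u<1,$$

with $W_X(0)=0$. It is non-decreasing, and

$$S_X(x)\le u\quad\text{implies}\quad C_X(x)\le W_X(u).\tag{2.1}$$

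A *distortion* is a continuous, concave, non-decreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Its Choquet integral $\varrho_g$ is subadditive and cash invariant, and it dominates the mean. For $Y\ge0$,

$$\varrho_g(Y)=\int_0^\infty g(S_Y(y))\,dy.$$

Whenever the takers use distortions, we assume that their budgets do not bind. The *demand* $D(\theta)$ is the largest value of $\mathbf E[R]$ among the solutions of (1.1). Put

$$u_g(\theta):=\max\{u\in[0,1]\mid g(u)\ge(1+\theta)u\}<1.$$

The next lemma is a case of the known layer solution (cf. Assa (2015)).

LEMMA 2.1. *For $\varrho=\varrho_g$, the stop-loss contract with deductible $q_X(u_g(\theta))$ solves (1.1), and $D(\theta)=W_X(u_g(\theta))$.*

*Proof.* The function $h(u)=\min\{g(u),(1+\theta)u\}$ is a distortion. Every admissible $R$ satisfies

$$\varrho_g(X-R)+(1+\theta)\mathbf E[R]\ge\varrho_h(X-R)+\varrho_h(R)\ge\varrho_h(X)=:v(\theta).$$

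Since $g(u)/u$ is non-increasing, $h(u)$ equals $(1+\theta)u$ for $u\le u_g(\theta)$ and $g(u)$ otherwise. Hence the stated contract attains $v(\theta)$.

If $R$ is any solution and $\theta'<\theta$, then $v(\theta')\le v(\theta)-(\theta-\theta')\mathbf E[R]$. Thus $\mathbf E[R]$ is at most the left derivative of $v$ at $\theta$. By dominated convergence this derivative is $W_X(u_g(\theta))$. ∎

Suppose taker $i$ uses $g_i$, and put $g=\min_ig_i$. Then $\widehat\varrho=\varrho_g$ on non-negative losses. Indeed, subadditivity of $\varrho_g$ gives $\widehat\varrho\ge\varrho_g$, and equality follows by assigning each layer to a taker whose distortion is smallest there. The individual and coalitional demands are therefore

$$D_i(\theta)=W_{X_i}(u_{g_i}(\theta)),\qquad \bar D(\theta)=W_{\bar X}\big(\min_iu_{g_i}(\theta)\big).\tag{2.2}$$

We shall regard $W_X$ as a function of the odds

$$\omega(u):=\frac u{1-u}.$$

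LEMMA 2.2. *Let $k,a\ge0$. Then $W_X\le k+a\omega$ on $(0,1)$ if and only if*

$$F_X(x)\,(C_X(x)-k)\le aS_X(x)\qquad\text{for all }x\in\mathbb R.\tag{2.3}$$

*In particular, $\Lambda(X)=\sup_uW_X(u)/\omega(u)$.*

*Proof.* Condition (2.3) is trivial where $S_X(x)\in\{0,1\}$. Elsewhere it follows from the bound on $W_X$ and (2.1) with $u=S_X(x)$. For the converse take $x=q_X(u)$ and use $S_X(x)\le u$. ∎

**3. Sums of independent losses.** We begin with (1.2).

THEOREM 3.1 (Subadditivity). *If $X$ and $Y$ are independent and integrable, then $\Lambda(X+Y)\le\Lambda(X)+\Lambda(Y)$.*

*Proof.* We may assume that the right side is finite. Fix $a>\Lambda(X)$, $b>\Lambda(Y)$ and $d\in\mathbb R$. Put $Z=d-Y$ and

$$\begin{aligned}
s(x)&=\mathbf P(X>x),&\sigma&=1-s,&U(x)&=\mathbf E(X-x)_+,\\
t(x)&=\mathbf P(Z<x),&\tau&=1-t,&V(x)&=\mathbf E(x-Z)_+.
\end{aligned}$$

By the choice of $a$ and $b$,

$$\sigma U\le as,\qquad\tau V\le bt.\tag{3.1}$$

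Let

$$u=\mathbf P(X>Z)=\mathbf E[s(Z)]=\mathbf E[t(X)],\qquad J=\mathbf E(X-Z)_+=\int st\,dx.$$

We have to show that $(1-u)J\le(a+b)u$.

*Step 1: an identity.* For each $x$, the event $\{X\le Z\}$ is the disjoint union of $\{X\le x\le Z\}$, $\{X\le Z<x\}$ and $\{x<X\le Z\}$. Hence $1-u=\sigma\tau+\alpha+\beta$ at every $x$, where

$$\alpha(x)=\mathbf E[\sigma(Z);Z<x],\qquad\beta(x)=\mathbf E[\tau(X);X>x].$$

Multiply by $st$ and integrate, writing $st\alpha=s\alpha-s\tau\alpha$ and $st\beta=t\beta-t\sigma\beta$. Fubini's theorem gives

$$(1-u)J=\mathbf E[(\sigma U)(Z)]+\mathbf E[(\tau V)(X)]+\int(st\sigma\tau-s\tau\alpha-t\sigma\beta)\,dx.\tag{3.2}$$

All terms are finite because $\mathbf E[U(Z)]=\mathbf E[V(X)]=J$.

*Step 2: use of the slack in (3.1).* Define

$$A(x)=\mathbf E\Big[\frac a{a+U(Z)};Z<x\Big],\qquad B(x)=\mathbf E\Big[\frac b{b+V(X)};X>x\Big].$$

The function $\delta=as-\sigma U=a-\sigma(a+U)$ is non-negative, and

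$$A(x)-\alpha(x)=\mathbf E\Big[\frac{\delta(Z)}{a+U(Z)};Z<x\Big].$$

Using $\tau\le1$ and Fubini's theorem we get

$$\int s\tau(A-\alpha)\,dx\le\mathbf E\Big[\frac{\delta(Z)U(Z)}{a+U(Z)}\Big]\le\mathbf E[\delta(Z)]=au-\mathbf E[(\sigma U)(Z)].$$

In the same way,

$$\int t\sigma(B-\beta)\,dx\le bu-\mathbf E[(\tau V)(X)].$$

Inserting both estimates in (3.2) yields

$$(1-u)J\le(a+b)u+\int(st\sigma\tau-s\tau A-t\sigma B)\,dx.\tag{3.3}$$

*Step 3: the integrand in (3.3) is non-positive.* This is clear where $st\sigma\tau=0$. Fix a point $x$ where this product is positive. Since $U$ is 1-Lipschitz, (3.1) gives

$$a+\mathbf E[U(Z)\mid Z<x]\le a+U+\frac Vt\le\frac a\sigma+\frac b\tau.$$

Likewise,

$$b+\mathbf E[V(X)\mid X>x]\le b+V+\frac Us\le\frac b\tau+\frac a\sigma.$$

Jensen's inequality for $y\mapsto1/y$ now shows that

$$A\ge\frac{at}{a/\sigma+b/\tau},\qquad B\ge\frac{bs}{a/\sigma+b/\tau}.$$

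Therefore

$$s\tau A+t\sigma B\ge st\,\frac{a\tau+b\sigma}{a/\sigma+b/\tau}=st\sigma\tau.\qquad∎$$

For a non-negative function $\varphi$ on $(0,1)$ define

$$\widehat\varphi(u):=\inf\{k+a\omega(u)\mid k,a\ge0,\ \varphi\le k+a\omega\text{ on }(0,1)\}.$$

This is the least majorant of $\varphi$ that is concave as a function of the odds. Indeed, the supporting lines of a non-negative concave function on $(0,\infty)$ have non-negative slope and intercept.

THEOREM 3.2 (Envelope bound). *For independent integrable $X_1,\dots,X_n$,*

$$W_{\bar X}(u)\le\sum_{i=1}^n\widehat W_{X_i}(u),\qquad0<u<1.$$

*Proof.* Suppose that $W_{X_i}\le k_i+a_i\omega$ with $k_i,a_i\ge0$. If $k_i>0$, choose $x_i$ with $C_{X_i}(x_i)=k_i$. Otherwise let $x_i=\infty$. Put $Y_i=X_i\wedge x_i$.

Below $x_i$ we have $S_{Y_i}=S_{X_i}$ and $C_{Y_i}=C_{X_i}-k_i$, and from $x_i$ on $C_{Y_i}$ vanishes. Lemma 2.2 thus gives $\Lambda(Y_i)\le a_i$. By Theorem 3.1, $\bar Y=\sum_iY_i$ satisfies $W_{\bar Y}\le\omega\sum_ia_i$.

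Since $\bar Y\le\bar X$, we have $q_{\bar Y}\le q_{\bar X}$. Hence

$$W_{\bar X}(u)\le\mathbf E(\bar X-q_{\bar Y}(u))_+\le\mathbf E[\bar X-\bar Y]+W_{\bar Y}(u)\le\sum_i(k_i+a_i\omega(u)).$$

Take the infimum over each pair $(k_i,a_i)$. ∎

**4. Several insurance takers and a fixed loading.** Let $\mathcal C$ be the class of integrable losses $X\ge0$ for which $W_X$ is concave in the odds, that is, $\widehat W_X=W_X$.

**4.1. Distortion risk measures.** Theorem 3.2, formula (2.2) and the monotonicity of $W_{X_i}$ give the following.

COROLLARY 4.1. *Let $X_1,\dots,X_n\in\mathcal C$ be independent, and let the takers use arbitrary distortions. Then*

$$\bar D(\theta)\le\sum_{i=1}^nD_i(\theta)\qquad\text{for every }\theta>0.$$

REMARKS 4.2. (a) Suppose $X\ge x_0\ge0$ has a positive continuous density $f$ on $(x_0,\infty)$, and possibly an atom at $x_0$. At $u=S_X(x)$ with $x>x_0$,

$$\frac{dW_X}{du}=\frac{S_X(x)}{f(x)},\qquad\frac{dW_X}{d\omega}=\frac{F_X(x)^2S_X(x)}{f(x)}.$$

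For $u\ge S_X(x_0)$ the transform is constant. So an integrable $X$ of this kind belongs to $\mathcal C$ if and only if

$$\frac{f}{F_X^2S_X}\quad\text{is non-increasing on }(x_0,\infty).\tag{4.1}$$

Condition (4.1) holds whenever the hazard rate $f/S_X$ is non-increasing, as for exponential and Pareto losses. It also holds for two families whose hazard rates are not monotone. Let $r>1$.

- For the log-logistic law $F(x)=x^r/(1+x^r)$, the quotient is $r/(xF(x))$.
- For the Fréchet law $F(x)=e^{-z}$ with $z=x^{-r}$, it is $(r/x)\,e^z z/(1-e^{-z})$.

(b) Some condition on the losses is needed. Let $X_1,X_2$ be independent Bernoulli variables with parameter $p$, and let $p^2\le u<p$. Then $W_{X_i}(u)=0$, whereas $W_{X_1+X_2}(u)=p^2$.

Corollary 4.1 restricts every member of the coalition. The next result identifies the losses that can join an arbitrary independent pool without raising total demand. In the setting of Remark 4.2(a), they are exactly those with non-increasing hazard rate.

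PROPOSITION 4.3. *Let $Y\ge0$ be integrable. Then $W_{X+Y}\le W_X+W_Y$ holds for every integrable $X\ge0$ independent of $Y$ if and only if $W_Y$ is concave in $u$.*

*Proof.* Suppose $W_Y$ is concave. Extend it continuously to $[0,1]$ and put $y_0=\operatorname{ess\,inf}Y$. Then $C_Y(y)\le W_Y(S_Y(y))$ for all $y\ge y_0$.

Fix $u$ and let $d=q_{X+Y}(u)$, $d_1=q_X(u)$ and $T=d-X\wedge d_1$. Since $d\ge d_1+y_0$, we have $T\ge y_0$. Also $\mathbf P(Y>T)\le u$, and

$$(X+Y-d)_+\le(X-d_1)_++(Y-T)_+.$$

Independence and Jensen's inequality give

$$W_{X+Y}(u)\le W_X(u)+\mathbf E[W_Y(S_Y(T))]\le W_X(u)+W_Y(u).$$

For the converse let $0<u_2<u_1<p<1$, $y_j=q_Y(u_j)$ and $u=pu_1+(1-p)u_2$. Let $X$ equal $y_2-y_1$ with probability $p$ and $0$ otherwise. Then $W_X(u)=0$ and $S_{X+Y}(y_2)\le u$. By (2.1),

$$pW_Y(u_1)+(1-p)W_Y(u_2)=C_{X+Y}(y_2)\le W_Y(u).\tag{4.2}$$

The left-continuous version $w$ of $W_Y$ also satisfies (4.2), and it is lower semicontinuous. Suppose $w$ is not concave. On some compact subinterval of $(0,1)$, the difference between $w$ and its chord then has a negative minimum. Let $m$ be the largest minimizer, and choose $p<1$ to the right of that interval. For small $\varepsilon>0$, the points $u_1=m+(1-p)\varepsilon$ and $u_2=m-p\varepsilon$ contradict (4.2). Thus $w$ is concave, hence continuous, and $W_Y=w$. ∎

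**4.2. Expected utility.** Now let every taker use $\varrho(Y)=\mathbf E[\ell(Y)]$, where $\ell\in C^1(\mathbb R)$ and $\ell'$ is positive, non-decreasing and log-convex. The utility $w\mapsto-\ell(-w)$ then has non-increasing absolute risk aversion. The functional $\varrho$ need not be cash invariant, so the endogenous premium in (1.1) can have a wealth effect.

THEOREM 4.4. *Let $X_1,\dots,X_n\in\mathcal C$ be i.i.d., and let all takers have this risk functional and the same budget $c\in(0,\infty]$. Then $\bar D(\theta)\le nD_1(\theta)$ for every $\theta>0$.*

*Proof.* By Jensen's inequality, $\widehat\varrho(L)=n\mathbf E[\ell(L/n)]$. Per member, the coalition therefore solves the individual problem with $X=X_1$ replaced by $Y=\bar X/n$. These losses have the same mean, which we may assume positive. Theorem 3.2 gives $W_Y\le W_X$.

For a fixed expected indemnity $m>0$, the stop-loss contract with deductible $d_X=C_X^{-1}(m)$ is optimal (Arrow (1963)). Its value is

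$$\Psi_X(m)=\mathbf E[\ell(X\wedge d_X+(1+\theta)m)].$$

This function is convex, being the value of a convex problem with a linear constraint. Its limit at $0$ is the value $\mathbf E[\ell(X)]\le\infty$ of buying nothing. Put $z_X=d_X+(1+\theta)m$ and $G_X=(d_X-X)_+$. Since $d_X'(m)=-1/S_X(d_X)$ almost everywhere,

$$\frac{\Psi_X'(m)}{\ell'(z_X)}=(1+\theta)\,\mathbf E\Big[\frac{\ell'(z_X-G_X)}{\ell'(z_X)}\Big]-1\qquad\text{a.e.}$$

The same formulas hold for $Y$. By Lemma A.1, $z_Y\le z_X$, and

$$\mathbf E\Big[\frac{\ell'(z_Y-G_Y)}{\ell'(z_Y)}\Big]\ge\mathbf E\Big[\frac{\ell'(z_X-G_Y)}{\ell'(z_X)}\Big]\ge\mathbf E\Big[\frac{\ell'(z_X-G_X)}{\ell'(z_X)}\Big].$$

The first inequality uses log-convexity of $\ell'$. The second uses Lemma A.1 with the non-increasing convex function $x\mapsto\ell'(z_X-x)$. Thus $\Psi_X'(m)>0$ implies $\Psi_Y'(m)>0$ for almost every $m$.

Both problems have the feasible interval $0\le m\le\min\{\mathbf E[X],c/(1+\theta)\}$. To the right of the largest minimizer of $\Psi_X$ on this interval we have $\Psi_X'>0$, so $\Psi_Y$ is strictly increasing there. Hence $\Psi_Y$ has no larger minimizer. ∎

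**5. Whether the insurer gains from cooperation.** We return to distortions and drop the restriction to $\mathcal C$. The insurer now chooses the loading of each contract to maximize its expected profit. Put

$$\Pi_i:=\sup_{\theta>0}\theta D_i(\theta),\qquad\Pi:=\sup_{\theta>0}\theta\bar D(\theta).$$

If some $g_i$ is the identity, then $\Pi=0$. We exclude this case, so that $g_i(u)>u$ on $(0,1)$. For such a distortion $g$ define

$$\kappa_g(u):=\frac u{g(u)-u},\qquad c_g:=\sup_{0<u<1}\frac{\widehat\kappa_g(u)}{\kappa_g(u)}.$$

LEMMA 5.1. *The maximal profit from a taker with loss $X$ and distortion $g$ is $\sup_uW_X(u)/\kappa_g(u)$. Moreover, $1\le c_g\le2$, and $c_g=1$ for*

- *the Gini distortions $g(u)=u+\gamma u(1-u)$, $0<\gamma\le1$;*
- *the proportional hazard distortions $g(u)=u^{1-r}$, $0<r<1$.*

*Proof.* For $u\in(0,1)$ we have $u\le u_g(\theta)$ if and only if $\theta\le1/\kappa_g(u)$. The profit formula now follows from Lemma 2.1.

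The function $g(u)-u$ is concave and vanishes at $0$ and $1$. Hence $\kappa_g$ is non-decreasing and $\kappa_g/\omega$ is non-increasing. For any $u_0\in(0,1)$ this gives

$$\kappa_g(u)\le\kappa_g(u_0)\Big(1+\frac{\omega(u)}{\omega(u_0)}\Big),\qquad0<u<1.$$

Thus $\widehat\kappa_g(u_0)\le2\kappa_g(u_0)$.

In the Gini case, $\kappa_g=(1+\omega)/\gamma$ is affine in the odds. In the proportional hazard case put $u=e^{-y}$. Then $\omega=1/(e^y-1)$ and $\kappa_g=1/(e^{ry}-1)$, so

$$\frac{d\kappa_g}{d\omega}=r\,\frac{\sinh^2(y/2)}{\sinh^2(ry/2)}.$$

This increases with $y$, because $z\coth z$ is increasing for $z>0$. Since $\omega$ decreases with $y$, the function $\kappa_g$ is concave in $\omega$. ∎

We can now bound the insurer's gain.

THEOREM 5.2. *Let $X_1,\dots,X_n\ge0$ be independent and integrable, and let the takers use distortions $g_1,\dots,g_n$. Then*

$$\Pi\le\sum_{i=1}^nc_{g_i}\Pi_i\le2\sum_{i=1}^n\Pi_i.\tag{5.1}$$

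*In particular, $\Pi\le\sum_i\Pi_i$ if every taker uses a Gini or proportional hazard distortion. No constant smaller than $2$ is valid for all $n$ and all distortions, even for identical takers with bounded i.i.d. losses.*

*Proof.* We may assume that all $\Pi_i$ are finite. Put $g=\min_ig_i$, so that $\kappa_{g_i}\le\kappa_g$. Lemma 5.1 gives $W_{X_i}\le\Pi_i\kappa_{g_i}$. By Theorem 3.2,

$$W_{\bar X}\le\sum_i\Pi_i\widehat\kappa_{g_i}\le\kappa_g\sum_ic_{g_i}\Pi_i.$$

Applying Lemma 5.1 to the coalition proves (5.1).

For sharpness we use expected shortfall, $g(u)=\min\{1,u/\beta\}$. Here $u_g(\theta)=1/(1+\theta)$ for $\theta\le1/\omega(\beta)$, and $u_g(\theta)=0$ for larger $\theta$. Fix $n\ge2$ and $p\in(0,1)$. For small $\delta>0$ put

$$\beta=p^n+n\delta<p,\qquad k=(1-p)\omega(\beta),\qquad M=k/\delta.$$

Let each $X_i$ take the values $0$, $1$, $1+M$ with probabilities $1-p$, $p-\delta$, $\delta$.

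Then $W_{X_i}=k$ on $[\delta,p)$ and $W_{X_i}=k+p$ on $[p,1)$. Loadings above $1/\omega(p)$ earn at most $k/\omega(\beta)=1-p$. The unique optimal loading is therefore $1/\omega(p)$. It sells full cover and earns

$$\Pi_i=(1-p)(1+k/p).\tag{5.2}$$

For the coalition, $\mathbf P(\bar X>n-1)\le\beta$. If $N$ counts the losses equal to $1+M$, then

$$(\bar X-n+1)_+\ge\mathbf 1_{\{\text{all }X_i\ge1\}}+(M-n)N.$$

By (2.1), $W_{\bar X}(\beta)\ge p^n+nk-n^2\delta$. Choosing the loading $1/\omega(\beta)$ gives

$$\liminf_{\delta\downarrow0}\frac\Pi{\sum_i\Pi_i}\ge\frac{1-p^n+n(1-p)}{n(1-p)(1+k_0/p)},\qquad k_0=\frac{(1-p)p^n}{1-p^n}.$$

As $p\uparrow1$, we have $k_0\to1/n$, and the right side tends to $2n/(n+1)$. Let $n\to\infty$. ∎

The same example shows that the benefit of cooperation depends on the pricing rule staying fixed.

COROLLARY 5.3. *For every $n\ge2$ there are identical expected shortfall takers with bounded i.i.d. losses such that, under profit-maximizing loadings, the coalition's minimal risk exceeds the sum of the individual minimal risks.*

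*Proof.* Since $2n/(n+1)>1$, we can choose the example above with $\Pi>\sum_i\Pi_i$. Each individual buys full cover, so the individual risks add up to $\mathbf E[\bar X]+\sum_i\Pi_i$.

The coalition's demand is a left-continuous step function with finitely many steps, and it vanishes for large $\theta$. So the supremum $\Pi$ is attained. Since $\widehat\varrho\ge\mathbf E$, the coalition's risk at such a loading is at least $\mathbf E[\bar X]+\Pi$. ∎

REMARKS 5.4. (a) *Without independence there is no universal constant, even for $n=2$.* Fix $L>0$ and choose $\beta>0$ with $\beta L\le\frac12(1-\beta)e^{-L}$. With probability $\beta$ let $X_1=X_2=L$. Otherwise let a fair coin select one taker, who loses $\xi\wedge L$ with $\xi$ standard exponential, while the other loses nothing. For $0\le x<L$,

$$C_{X_i}(x)=\beta(L-x)+\tfrac12(1-\beta)(e^{-x}-e^{-L})\le S_{X_i}(x).$$

Since $\kappa_g\ge\omega$ for every distortion, $\Pi_i\le\Lambda(X_i)\le1$. On the other hand, $W_{\bar X}(\beta)\ge\beta L$. For $g(u)=\min\{1,u/\beta\}$ this gives $\Pi\ge(1-\beta)L$, which is unbounded in $L$.

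(b) *It matters that each individual contract has its own loading.* For identical takers with i.i.d. losses a common loading costs the insurer nothing, but in general it does. Let $g(u)=\min\{1,2u\}$, and let the $X_j$ be independent Bernoulli variables with $\mathbf P(X_j=0)=\varepsilon/j$, where $\varepsilon$ is small. Taker $j$ buys only if $\theta\le\varepsilon/(j-\varepsilon)$, so a common loading earns at most $\varepsilon/(1-\varepsilon)$. From the coalition the insurer earns at least $1-\prod_j(1-\varepsilon/j)$, by Lemma 5.1 at $u=\prod_j(1-\varepsilon/j)$. As $\varepsilon\downarrow0$, the ratio of these bounds tends to $\sum_{j\le n}1/j$.

(c) The constant $2$ is optimal over all distortions. We do not claim that $c_g$ is optimal for each fixed $g$.

**Appendix A. A comparison of deductibles.** The following lemma, used in Section 4.2, is a form of the single crossing argument of Jewitt (1989).

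LEMMA A.1. *Let $X,Y\ge0$ have the same finite mean, and suppose $W_Y\le W_X$. For $m>0$ define $d_X(m)$ and $d_Y(m)$ by $C_X(d_X(m))=C_Y(d_Y(m))=m$. Then $d_Y(m)\le d_X(m)$, and*

$$\mathbf E\big[\varphi((d_Y(m)-Y)_+)\big]\ge\mathbf E\big[\varphi((d_X(m)-X)_+)\big]$$

*for every non-increasing convex function $\varphi:\mathbb R\to\mathbb R$.*

*Proof.* We first show that $u:=S_Y(d_Y(m))\ge S_X(d_X(m))$. Otherwise $0<u<1$ and $q_X(u)>d_X(m)$. Then (2.1) gives the contradiction $m\le W_Y(u)\le W_X(u)<m$.

The function $d_X$ is locally Lipschitz with $d_X'=-1/S_X(d_X)$ almost everywhere, and likewise for $Y$. Hence $d_X-d_Y$ is non-increasing. It vanishes for $m\ge\mathbf E[X]$, which proves the first claim.

For $t\ge0$ put $m'=C_X(d_X(m)-t)\ge m$. The same monotonicity gives $d_Y(m')\ge d_Y(m)-t$. Therefore

$$C_Y(d_Y(m)-t)\ge C_X(d_X(m)-t).$$

Since $\mathbf E[(d-X)_+\wedge t]=t+C_X(d)-C_X(d-t)$, the second claim holds for $\varphi(x)=-(x\wedge t)$. On a bounded subinterval of $[0,\infty)$, every non-increasing convex function is a constant plus a positive mixture of these functions. ∎
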